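# The Exact Gradient Barrier for Deep and Continuous Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single map that sends a Gaussian to a heavy-tailed or multimodal target must have a large mean-square Jacobian. Normalizing flows and neural ODEs are compositions, however, and what one regularizes is the Jacobian of each layer or of the vector field. We determine what the target forces on these quantities. For neural ODEs we obtain an exact formula in every dimension $m\ge2$, for every smooth positive target density and every $1\le q<\infty$. The infimal $L^q$ norm of the vector-field Jacobian is $1/m$ times the $q$-Wasserstein distance between the laws of the source and target log-densities. Moments and mode separation have no further effect. For compositions of $L$ layers we find a sharp threshold: the barrier is invariant under all volume-preserving deformations of the target if and only if $L>q$. Both results follow from a complete description of the Jacobians that can be approached while the generated law is held fixed. We also obtain the exact trade-off between total variation error and Jacobian cost.

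## 1. Introduction

Pushforward generative models produce a sample as $T(Z)$, where $Z$ is Gaussian. Tam, Liu, Engelhardt and Bai [1] asked what regularity the target imposes on every such $T$. They showed that large moments, and low-probability valleys between modes, force $\mathbb E\|J_T(Z)\|^q$ to be large. They also connected these bounds to the stability of neural ODEs, and proposed factoring $T$ to reduce the gradients of its learned part.

This leaves open how much of the barrier survives factorization. For a neural ODE $\dot X_t=v_t(X_t)$, Example 6.1 of [1] bounds an exponential moment of $\int\|Dv_t(X_t)\|\,dt$ from below. The stability penalty used in training [2] is instead
$$\mathbb E\int_0^1\|Dv_t(X_t(Z))\|_F^2\,dt,\tag{1.1}$$
and a lower bound on an exponential moment says nothing about it.

We compute the infimum of (1.1) over all smooth flows that generate a given density $\rho$ on $\mathbb R^m$, $m\geq 2$. If $p$ is the Gaussian density and $Y\sim\rho$, the infimum equals
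$$\frac1m\,W_2^2\big(\operatorname{Law}(\log p(Z)),\ \operatorname{Law}(\log\rho(Y))\big).$$
Thus a variational problem over vector fields in any dimension reduces to the distance between two laws on the line.

Our contributions are the following.

1. We prove this formula for every exponent $q\ge1$ and extend it to approximate generation.
2. For $L$ layers with Jacobians measured in $L^q$, we show that the geometric barriers of [1] persist when $L\le q$ and disappear when $L>q$. In mean square, they constrain two layers but not three.
3. We characterize the Jacobian fields that can be approached by uniformly small perturbations of a generator that leave its output law unchanged. As a consequence, the Jacobian penalty of [2] has the same optimal value as a penalty on the divergence alone.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat continuous flows and finite depth. Section 6 states the underlying approximation theorem, and Section 7 discusses implications. All proofs are in the Supplement.

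## 2. Related Work

Global Lipschitz bounds limit the tails [3] and the mode separation [4] that a generator can produce. The analysis in [1] replaces these bounds by Jacobian moments. Preechakul et al. [5] study the mean-square Jacobian empirically, and observe that iterative generators can combine several moderate stretches into a large one. For a single map, exact minimizers are known in special cases: the monotone rearrangement on an interval [6], and the Brenier map for the first moment of the nuclear norm [7].

For flows, Chen, Vanden-Eijnden and Xu [8] optimize an averaged squared Jacobian over interpolation schedules. Cheng et al. [9] study the least time in which a given class of vector fields approximates a prescribed map. We prescribe only the output law and allow all smooth fields. We know of no earlier evaluation of this infimum in dimension two or higher.

It matters that (1.1) is weighted by the moving probability density. With Lebesgue weights, the divergence alone gives the Fisher–Rao geometry [10]. With bounded compression, a Lebesgue $L^q$ bound on $Dv$, $q>1$, gives quantitative regularity of the flow [11]. Our flows create thin regions of very low density.

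The proof uses laminates, a standard device of convex integration; see [12] for the volume-preserving case. For a single map, Peetre [13] showed that a function and its derivative decouple in $L^q$ when $q<1$. Goldstein, Grochulska and Hajłasz [14] prescribe the derivative of a diffeomorphism outside a small set, subject to a volume condition. Our additional step is to widen the thin layers of a laminate gradually before shearing them. This controls the exceptional set in every $L^q$ and produces the threshold $L>q$. We also use the density of volume-preserving diffeomorphisms among couplings [15] and McCann's concavity of the log-determinant along displacement interpolation [16].

## 3. Preliminaries

### 3.1 Setup and Definitions

Throughout, $m\ge2$, $\gamma$ is the standard Gaussian measure on $\mathbb R^m$ with density $p$, and $Z\sim\gamma$. A target $\mu$ is *regular* if it has a smooth, strictly positive density $\rho$. We write $DT=J_T$ for the Jacobian, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Diffeomorphisms are smooth and orientation preserving.

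A *flow* is a smooth family $(X_t)_{0\le t\le1}$ of diffeomorphisms of $\mathbb R^m$ with $X_0=\mathrm{id}$. Its vector field is defined by $\dot X_t=v_t(X_t)$. A *chain of depth $L$* is a sequence of diffeomorphisms $X_0=\mathrm{id},X_1,\dots,X_L$. Its layers are $T_\ell=X_\ell\circ X_{\ell-1}^{-1}$.

We write $\tau$ for the terminal time, which is $1$ or $L$. A flow or chain *generates* $\mu$ if $(X_\tau)_\#\gamma=\mu$. Equivalently,
$$\det DX_\tau(z)=p(z)/\rho(X_\tau(z)).\tag{3.1}$$

For regular $\mu$, the Brenier map $T_\mu$ from $\gamma$ to $\mu$ is a smooth diffeomorphism of $\mathbb R^m$ with symmetric positive definite Jacobian [17].

### 3.2 The Information Spectrum

The *information spectrum* $\sigma_\mu$ is the law of $-\log\rho(Y)$ for $Y\sim\mu$. Its mean is the differential entropy $H(\mu)$. Let $h_\mu$ be its quantile function, and define
$$s_\mu(u)=\frac{h_\mu(u)-h_\gamma(u)}m,\qquad 0<u<1 .$$
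On the line, the monotone coupling minimizes every convex cost of the difference [18, Theorem 2.9]. Hence, for convex $\Theta\ge0$ and every coupling of $Z\sim\gamma$ and $Y\sim\mu$,
$$\mathbb E\,\Theta\Big(\frac1m\log\frac{p(Z)}{\rho(Y)}\Big)\ \ge\ \int_0^1\Theta(s_\mu(u))\,du .\tag{3.2}$$

## 4. The Gradient Barrier for Continuous Flows

### 4.1 An Exact Formula

Define
$$\mathcal A_q(\mu)=\inf\Big\{\Big(\mathbb E\int_0^1\|Dv_t(X_t(Z))\|^q\,dt\Big)^{1/q}:\ X\text{ is a flow generating }\mu\Big\}.$$

**Theorem 4.1 (Exact barrier).** *For every regular $\mu$ and $1\le q<\infty$,*
$$\mathcal A_q(\mu)=\|s_\mu\|_{L^q(0,1)}=\frac1m\,W_q(\sigma_\gamma,\sigma_\mu),$$
*where both sides may be infinite. With the Frobenius norm in place of the operator norm, the infimum is $\sqrt m$ times this value.*

The lower bound accounts only for change of volume. The content of the theorem is that nothing else contributes, even though the flow must be smooth and must generate $\mu$ exactly.

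**Example 4.2 (Separated modes).** If $\mu$ is a mixture of $K$ Gaussians with identity covariance, then
$$\mathcal A_q(\mu)\le\frac{q+\log 2K}{m},$$
whatever the weights and locations.

**Example 4.3 (Heavy tails).** If $\mu$ is a product of $m$ Student-$t$ laws with $\kappa>0$ degrees of freedom, then $\mathcal A_q(\mu)<\infty$ for every $q$. As $m\to\infty$, it converges to $|H(t_\kappa)-H(N(0,1))|$. There is no singularity at $\kappa=2$, where the mean-square bound of [1] becomes infinite.

### 4.2 Approximate Generation

The formula also determines how much can be saved by tolerating error. Let $\rho^*$ be the nonincreasing rearrangement of $\rho$ on $(0,\infty)$. For a probability density $f$ on $(0,\infty)$, let $\sigma_f$ be the law of $-\log f$ under $f(x)\,dx$.

**Proposition 4.4 (Exact trade-off).** *For regular $\mu$, $1\le q<\infty$ and $\varepsilon>0$,*
$$\inf_{\mathrm{TV}(\widehat\mu,\mu)<\varepsilon}\mathcal A_q(\widehat\mu)=\frac1m\ \inf_{\|f-\rho^*\|_1<2\varepsilon}W_q(\sigma_\gamma,\sigma_f),$$
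*where $\widehat\mu$ ranges over regular laws and $f$ over probability densities on $(0,\infty)$.*

The whole trade-off curve therefore depends on the target only through $\rho^*$. This function does not record how many modes there are or where they lie.

## 5. The Gradient Barrier at Finite Depth

For $0<q<\infty$, define
$$\mathcal B_{q,L}(\mu)=\inf\Big\{\prod_{\ell=1}^L\big(\mathbb E\|DT_\ell(X_{\ell-1}(Z))\|^q\big)^{1/q}:\ X\text{ is a chain of depth }L\text{ generating }\mu\Big\}.$$
We take the product because it is unchanged when a scalar factor is moved from one layer to the next. Put
$$M_r(\mu)=\Big(\int_0^1e^{r s_\mu(u)}du\Big)^{1/r},\qquad r>0 .$$

We recall the valley bound of [1, Theorem 5.1 and Corollary 5.2]. Let $A$ be closed. Suppose that $A$ and $\{\operatorname{dist}(\cdot,A)>\Delta\}$ each have $\mu$-mass at least $w>0$, and that $\{0<\operatorname{dist}(\cdot,A)<\Delta\}$ has mass at most $\delta$. Then every locally Lipschitz $T$ with $T_\#\gamma=\mu$ satisfies
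$$\big(\mathbb E\|DT(Z)\|^r\big)^{1/r}\ge\Delta\, I(w)\,\delta^{1/r-1},\qquad r\ge1,\tag{5.1}$$
where $I(w)$ is the Gaussian isoperimetric profile.

**Theorem 5.1 (Sharp depth threshold).** *Let $\mu$ be regular.*

*(i) The identity $\mathcal B_{q,L}(S_\#\mu)=\mathcal B_{q,L}(\mu)$ holds for all regular $\mu$ and all volume-preserving diffeomorphisms $S$ if and only if $L>q$.*

*(ii) If $L\le q$ and $\mu$ has a valley as above, then $\mathcal B_{q,L}(\mu)\ge\Delta\, I(w)\,\delta^{L/q-1}$.*

*(iii) Let $L>q$ and $r=q/(L-\lfloor q\rfloor)$. If $\mathbb E(\det DT_\mu(Z))^{r/m}<\infty$, then*
$$M_{q/L}(\mu)\le\mathcal B_{q,L}(\mu)\le M_r(\mu).$$
*The integrability condition holds whenever $r\le1$ and $\mu$ has finite second moments.*

The two bounds in (iii) meet in two regimes.

**Corollary 5.2.** *Let $\mu$ be regular with finite second moments. For $0<q<1$, the infimum of $(\mathbb E\|DT(Z)\|^q)^{1/q}$ over diffeomorphisms $T$ with $T_\#\gamma=\mu$ equals $M_q(\mu)$. For every $q>0$,*
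$$\lim_{L\to\infty}\mathcal B_{q,L}(\mu)^2=\frac{e^{2H(\mu)/m}}{2\pi e}.$$

By [1, Theorem 4.2], $\mathcal B_{2,1}(\mu)^2\ge\|\operatorname{Cov}(\mu)\|$. Depth thus replaces the largest variance of the target by its entropy power.

**Example 5.3 (A two-component mixture).** Let $\mu_D=\frac12N(-\frac D2e_1,I)+\frac12N(\frac D2e_1,I)$ with $D\ge4$. For an absolute constant $c>0$,
$$\mathcal B_{2,1}(\mu_D)\ge c\,e^{(D-2)^2/16},\qquad \mathcal B_{2,2}(\mu_D)\ge cD,\qquad \mathcal B_{2,L}(\mu_D)\le2^{1/m}\ \text{ for all }L\ge3 .$$

## 6. Prescribing Jacobians via Latent Reparametrizations

We treat flows and chains together. A *path* is a family $F=(F_t)$ of $m\times m$ matrices with positive determinant, indexed by $[0,1]$ and smooth in $t$, or indexed by $\{0,\dots,L\}$. Its *rate* is, respectively,
$$\mathcal R_tF=\dot F_tF_t^{-1}\qquad\text{or}\qquad\mathcal R_\ell F=F_\ell F_{\ell-1}^{-1}.$$
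By the chain rule, the rate of $t\mapsto DX_t(z)$ is $Dv_t(X_t(z))$ for a flow and $DT_\ell(X_{\ell-1}(z))$ for a chain. We compare paths by
$$d(F,F')=\int_0^1\|\mathcal R_tF-\mathcal R_tF'\|^q\,dt\qquad\text{or}\qquad d(F,F')=\sum_{\ell=1}^L\|\mathcal R_\ell F-\mathcal R_\ell F'\|^q .$$

**Theorem 6.1 (Attainable Jacobians).** *Let $X$ be a flow and $1\le q<\infty$, or let $X$ be a chain of depth $L$ and $0<q<L$. Let $F(z)$ be a field of paths, smooth in all variables, with $F_0=I$. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is a flow (respectively, a chain of depth $L$) $\widetilde X$ that generates exactly the same law as $X$ and satisfies*
$$\sup_{t,z}|\widetilde X_t(z)-X_t(z)|\le\varepsilon,\qquad \mathbb E\,d\big(D\widetilde X(Z),F(Z)\big)\le\varepsilon .$$

*(b) $\det F_t\le\det DX_t$ for all $t$, with equality at $t=\tau$. In the case of a chain, also $F_\ell=DX_\ell$ for all $\ell\le q$.*

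*For flows, one may require in addition that $\sup_{t,z}|\partial_t\widetilde X_t-\partial_tX_t|\le\varepsilon$.*

The field $F$ need not be the Jacobian of any map. The upper bounds in Sections 4 and 5 take $F_t$ to be a multiple of the identity.

The construction cuts latent space into slabs separated by layers of total probability $\delta$. Once these layers have been widened, the slabs can slide past one another without deforming. Widening in $j$ steps costs about $\delta\cdot\delta^{-q/j}$, which tends to zero exactly when $j>q$. In continuous time the cost is $\delta$ times a power of $\log(1/\delta)$.

**Example 6.2 (Three nearly rigid layers).** Let $S(z)=(z_1,z_2+f(z_1),z_3,\dots,z_m)$ with $f$ smooth. The law $S_\#\gamma$ has no moment of positive order if $f(x)=e^{x^4}$. It has arbitrarily wide and deep valleys if $f(x)=a\tanh(bx)$ with $a,b$ large. Apply Theorem 6.1 with $q=2$, $X=(\mathrm{id},\mathrm{id},\mathrm{id},S)$ and $F\equiv I$. For every $\varepsilon>0$, this law is generated exactly by three layers satisfying
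$$\mathbb E\|DT_\ell(X_{\ell-1}(Z))-I\|^2\le\varepsilon,\qquad \ell=1,2,3 .$$

## 7. Practical Implications for Jacobian Regularization

**Kinetic and Jacobian penalties.** Finlay et al. [2] combine (1.1) with the kinetic energy. For $\beta>0$, the optimal value of their regularizer among flows generating $\mu$ is
$$\mathcal F_\beta(\mu)=\inf\ \mathbb E\int_0^1\Big(|v_t|^2+\beta\|Dv_t\|_F^2\Big)(X_t(Z))\,dt .$$

**Corollary 7.1.** *Let $\mu$ be regular, with finite second moments and $\int\rho\log^2\rho<\infty$.*

*(i) $\mathcal F_\beta(\mu)$ is unchanged if $\|Dv_t\|_F^2$ is replaced by $(\operatorname{div}v_t)^2/m$.*

*(ii) We have*
$$\frac\beta m\,W_2^2(\sigma_\gamma,\sigma_\mu)\ \le\ \mathcal F_\beta(\mu)-W_2^2(\gamma,\mu)\ \le\ \frac\beta m\,\mathbb E\log^2\det DT_\mu(Z).$$
*The two bounds coincide if $\mu$ is Gaussian or $\rho$ is radially nonincreasing. In general, the upper bound is exact up to $o(\beta)$ as $\beta\to0$.*

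**Expressivity and stability.** A small value of (1.1) does not restrict the moments of a model or the separation of its modes. It does not certify numerical stability either. The bounds of [1] still apply to the end-to-end map, and our flows meet them by placing the large derivatives on sets of small probability. A penalty that is meant to control the geometry of the generator must detect those sets.

**Scope.** Like the bounds of [1], these results concern all smooth maps, without reference to an architecture. The approximating flows are highly oscillatory, and we do not claim that training finds them. We have not determined $\mathcal B_{q,L}$ for $q\ge1$, or $\mathcal F_\beta$ for general targets, beyond the bounds stated above.

---

# Supplement

## S1. Technical Preliminaries

### S1.1 Rates of Matrix Paths

For a pointwise product of paths,
$$\mathcal R_t(MG)=\mathcal R_tM+M_t(\mathcal R_tG)M_t^{-1}\qquad\text{or}\qquad\mathcal R_\ell(MG)=M_\ell(\mathcal R_\ell G)M_{\ell-1}^{-1}.\tag{S1}$$
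We use three facts.

- **(R1)** $d(F,F'')\le2^q\big(d(F,F')+d(F',F'')\big)$.
- **(R2)** Right multiplication by a constant matrix does not change the rate. By (S1), $d(MG,MG')\le C(M)\,d(G,G')$.
- **(R3)** Fix paths $G,G'$ with $G_0=I$. If $M_0=I$ and $d(M,G)\to0$, then $M\to G$ uniformly in time and $d(MG',GG')\to0$.

In (R3), uniform convergence for flows is Grönwall's inequality applied to $\dot M=(\mathcal RM)M$, since the rates converge in $L^1(dt)$. For chains it holds because $M_\ell=(\mathcal R_\ell M)\cdots(\mathcal R_1M)$. The second assertion then follows from (S1).

### S1.2 Volume-Preserving Flows

The following fact is due to Brenier and Gangbo [15]. We include a proof of the form we need.

**Lemma S1.1.** *Let $Q\subset\mathbb R^m$ be a closed cube, and let $\pi$ couple Lebesgue measure on $Q$ with itself. Then $\pi$ is a weak limit of couplings $(\mathrm{id},V_1)_\#\mathrm{Leb}_Q$, where each $V$ is a volume-preserving flow compactly supported in the interior of $Q$.*

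*Proof.* Divide $Q$ into small congruent cubes $Q_i$. The matrix $\pi(Q_i\times Q_j)$ is a multiple of a doubly stochastic matrix, hence of a convex combination of permutation matrices. Approximate the weights by multiples of $N^{-m}$, and divide each $Q_i$ into $N^m$ congruent cells. This approximates $\pi$ by a permutation of cells.

It suffices to find $V_1$ that sends all but an arbitrarily small volume of each cell into the prescribed cell. This property is preserved by composition, so we need only exchange two cells with a common face.

Their union is $R\times Q'$, where $R$ is a planar rectangle, which we center at the origin. Choose a smooth symmetric convex body in the interior of $R$ with nearly full area, and let $\mathsf h$ be the square of its gauge. The Hamiltonian flow of $\mathsf h$ commutes with dilations and with $-\mathrm{id}$. Its orbits therefore have a common period, and its half-period map is $-\mathrm{id}$, which exchanges the two halves of $R$.

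Multiply the Hamiltonian field by a smooth function of $\mathsf h$ and the $Q'$-coordinates that is compactly supported in $\{0<\mathsf h<1\}\times\operatorname{int}Q'$ and equals one on most of this set. The factor is constant along orbits, so the field remains divergence free. Its flow performs the exchange. ∎

## S2. Proofs for Section 6

Call a path $G$ *admissible* if
$$G_0=I,\qquad 0<\det G_t\le1,\qquad\det G_\tau=1,$$
and, for chains, $G_\ell=I$ for $\ell\le q$.

A *corrector* on a cube is a flow or chain $\Psi$ that equals the identity outside a compact subset of the interior of the cube, and whose terminal map $\Psi_\tau$ preserves volume. Let $Q_0=[-\frac12,\frac12]^m$. Call $G$ *realizable* if
$$\inf_\Psi\int_{Q_0}d\big(D\Psi(y),G\big)\,dy=0,$$
where $\Psi$ ranges over correctors on $Q_0$. We will show that every admissible path is realizable.

**Lemma S2.1.** *Let $a,n$ be orthonormal vectors. Every admissible path of the form $G_t=I+(\alpha_ta-w_tn)n^\top$ is realizable.*

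*Proof.* Admissibility says that $\alpha_0=w_0=w_\tau=0$ and $0\le w_t<1$. For chains it also says that $\alpha_\ell=w_\ell=0$ when $\ell\le q$.

For flows, we may assume that $\dot\alpha$ and $\dot w$ vanish near $t=0$ and $t=1$. Indeed, a smooth time change that is constant near the endpoints, and whose derivative is close to one in $L^q$, changes $G$ arbitrarily little in $d$.

*Step 1: a periodic profile.* For small $\delta>0$, choose a smooth $1$-periodic function $\omega$ with mean one, with $0\le\omega\le2/\delta$, and with $\omega=0$ on $[\delta,1]$. We will choose $\xi_t\ge0$ with $\xi_0=\xi_\tau=0$, and set
$$\widetilde w_t=w_t+\xi_t,\qquad b_t=\alpha_ta-\widetilde w_tn,\qquad E_t(u)=I+(1-\omega(u))\,b_tn^\top .$$
We claim that, for a suitable choice of $\xi$,
$$\int_0^1d(E(u),G)\,du\longrightarrow0\qquad\text{as }\delta\to0 .\tag{S2}$$

In both cases below $\xi\to0$ uniformly, and for flows also $\dot\xi\to0$ uniformly. So the contribution of $u\in[\delta,1]$ to (S2) tends to zero, and $1-\widetilde w_t$ is bounded below. It remains to treat $u\in[0,\delta]$. In this step, $C$ does not depend on $\delta$.

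We have $\det E_t=1-\widetilde w_t+\widetilde w_t\omega$ and $n^\top E_t^{-1}=n^\top/\det E_t$. Since $\omega\delta\le2$,
$$(1+\omega)(\widetilde w_t+\delta)\le 4+\widetilde w_t\omega\le C\det E_t .$$
It follows that
$$\|\mathcal R_tE\|\le\frac{C|\dot b_t|}{\xi_t+\delta}\qquad\text{or}\qquad\|\mathcal R_\ell E-I\|\le\frac{C|b_\ell-b_{\ell-1}|}{\xi_{\ell-1}+\delta}.\tag{S3}$$

For flows, fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes at both endpoints and equals one wherever $(\dot\alpha,\dot w)\ne0$. Put $\theta=\log^{-2}(1/\delta)$ and define $\xi$ by
$$\xi_t+\delta=\delta\,(\theta/\delta)^{\zeta(t)} .$$
Then $|\dot\xi_t|\le C(\xi_t+\delta)\log(1/\delta)\le C/\log(1/\delta)$. Also $\xi_t+\delta=\theta$ wherever $(\dot\alpha,\dot w)\neq0$. By (S3), $\|\mathcal R_tE\|\le C\log^2(1/\delta)$. The contribution of $[0,\delta]$ is therefore at most $C\delta\log^{2q}(1/\delta)$.

For chains, put $k=\lfloor q\rfloor<L$ and $\theta=\delta^{1/(k+1)}$. Define
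$$\xi_\ell=\theta^{\max(k+1-\ell,\,1)},\qquad0<\ell<L .$$
If $1\le\ell\le k$, then $|b_\ell-b_{\ell-1}|\le\theta^{k+1-\ell}$ and $\xi_{\ell-1}+\delta\ge\theta^{k+2-\ell}$. If $\ell>k$, then $|b_\ell-b_{\ell-1}|\le C$ and $\xi_{\ell-1}+\delta\ge\theta$. In both cases (S3) gives $\|\mathcal R_\ell E\|\le C/\theta$. The contribution of $[0,\delta]$ is at most $C\delta^{1-q/(k+1)}$, which tends to zero. This proves (S2).

*Step 2: localization.* Fix $\delta$. Choose a smooth $1$-periodic $g$ with $g''=1-\omega$. Let $0\le\chi\le1$ be smooth and compactly supported in the interior of $Q_0$, with $\chi=1$ on a concentric cube $Q'$. For small $\eta>0$, define
$$U(y)=(a\,\partial_n-n\,\partial_a)\big[\eta^2\chi(y)\,g(n\cdot y/\eta)\big],\qquad O_t(y)=y-\eta\,\widetilde w_t\,\chi(y)\,g'(n\cdot y/\eta)\,n .$$
The field $U$ is divergence free. Let $V_t$ be its time-$\alpha_t$ map.

The map $O_t$ moves points along lines parallel to $n$. Along these lines its derivative is at least $1-\widetilde w_t-O(\eta)>0$, so it is a diffeomorphism. Since $O_0=O_\tau=V_0=\mathrm{id}$, the family $\Psi_t=O_t\circ V_t$ is a corrector.

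Once $\eta$ is small enough in terms of $\chi$, the quantities
$$|U|/\eta,\quad\|DU\|,\quad\|DO_t\|,\quad\|(DO_t)^{-1}\|,\quad\eta\|D^2O_t\|,$$
and for flows $\|\partial_tDO_t\|$, are bounded by a constant $C_\delta$ that does not depend on $\chi$ or $\eta$. Hence $d(D\Psi(y),G)\le C_\delta'$ on all of $Q_0$.

At points of $Q'$ outside an $O(\eta)$-neighborhood of $\partial Q'$,
$$\Psi_t(y)=y+\eta\,g'(n\cdot y/\eta)\,b_t,\qquad D\Psi_t(y)=E_t(n\cdot y/\eta).$$
Periodic averaging gives
$$\limsup_{\eta\to0}\int_{Q_0}d(D\Psi,G)\,dy\le\int_0^1d(E(u),G)\,du+C_\delta'\,|Q_0\setminus Q'| .$$
Choose first $\delta$, then $Q'$, then $\eta$. ∎

**Lemma S2.2.** *Let $\Omega\subset\mathbb R^m$ be open. Let $\Gamma_t:\Omega\to\mathbb R^m$ be smooth in all variables, with $\det D\Gamma_t>0$. Let $G(y)$ be a smooth field of realizable paths, and let $\varepsilon>0$. Then there are a locally finite tiling of $\Omega$ by closed cubes and a corrector on each cube, such that the glued family $\Psi$ satisfies, on each cube $Q$,*
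$$\int_Qd\big(D(\Gamma\circ\Psi),\,(D\Gamma)\,G\big)\,dy\le\varepsilon|Q|,\qquad|\Gamma_t\circ\Psi_t-\Gamma_t|\le\varepsilon .$$
*For flows, also $|\partial_t(\Gamma_t\circ\Psi_t)-\partial_t\Gamma_t|\le\varepsilon$.*

*Proof.* Fix $y_0\in\Omega$. By (R2), there is a corrector $\Psi^0$ on $Q_0$ with
$$\int_{Q_0}d\big(D\Gamma(y_0)D\Psi^0(u),\,D\Gamma(y_0)G(y_0)\big)\,du<\varepsilon .$$
On a cube $c+\eta Q_0$, set $\Psi_t(c+\eta u)=c+\eta\Psi^0_t(u)$. Then
$$D(\Gamma_t\circ\Psi_t)(c+\eta u)=D\Gamma_t\big(c+\eta\Psi^0_t(u)\big)\,D\Psi_t^0(u).$$
As $(c,\eta)\to(y_0,0)$, this converges to $D\Gamma_t(y_0)D\Psi^0_t(u)$ uniformly in $(t,u)$, together with its time derivative. Likewise, $\Gamma_t\circ\Psi_t-\Gamma_t$ and its time derivative tend to zero uniformly. So $y_0$ has a neighborhood in which every cube carries a corrector with the required properties.

Take a Whitney decomposition of $\Omega$. By compactness, each Whitney cube can be divided into finitely many cubes, each lying in one such neighborhood. The correctors glue smoothly, because the tiling is locally finite and each corrector is the identity near the boundary of its cube. ∎

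**Lemma S2.3.** *Every admissible path is realizable.*

*Proof.* We first show that if $G$ and $G'$ are admissible and realizable, then so is $GG'$. Fix $\varepsilon\in(0,1)$. By (R3), choose $\eta\in(0,1)$ such that $M_0=I$ and $d(M,G)<\eta$ imply $d(MG',GG')<\varepsilon$. Take a corrector $\Gamma$ with $\int_{Q_0}d(D\Gamma,G)<\varepsilon\eta$, and let
$$\Omega=\{y\in\operatorname{int}Q_0:\ d(D\Gamma(y),G)<\eta\}.$$
Then $|Q_0\setminus\Omega|\le\varepsilon$.

Apply Lemma S2.2 on $\Omega$ with the constant field $G'$. Keep only finitely many cubes, whose union $W$ satisfies $|Q_0\setminus W|\le2\varepsilon$, and let $\Psi$ be the identity elsewhere. Then $\Gamma\circ\Psi$ is a corrector. By (R1), the integral of $d(D(\Gamma\circ\Psi),GG')$ is at most $2^{q+1}\varepsilon$ over $W$. Over $Q_0\setminus W$ it is at most $2^q(\varepsilon+2\varepsilon\,d(G,GG'))$. Thus $GG'$ is realizable.

It remains to factor an admissible $G$ into finitely many paths of the form in Lemma S2.1. Write
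$$G_t=S_t\,(I-w_te_1e_1^\top),\qquad w_t=1-\det G_t .$$
The second factor has the required form. The first satisfies $S_t\in SL(m)$ and $S_0=I$.

For chains, $S_\ell=I$ when $\ell\le q$. Every other $S_\ell$ is a product of shears $I+\alpha e_ie_j^\top$ with $i\ne j$. So $S$ is a product of paths that equal one such shear at a single index $\ell>q$ and equal $I$ at all other indices.

For flows, the traceless matrices have a basis $N_1,\dots,N_{m^2-1}$ of the form $an^\top$ with $a,n$ orthonormal. For instance, take $e_ie_j^\top$ for $i\neq j$, and $\frac12(e_i+e_m)(e_i-e_m)^\top$ for $i<m$. By the inverse function theorem, $(\alpha_j)\mapsto\prod_j(I+\alpha_jN_j)$ is a chart of $SL(m)$ near $I$. Now write
$$S_t=\prod_{i=1}^N S_{(i-1)t/N}^{-1}\,S_{it/N},$$
with the factors ordered from left to right. For large $N$, each factor is a smooth path that starts at $I$ and stays in this chart. It is therefore a product of paths $I+\alpha_j(t)N_j$ with $\alpha_j$ smooth and $\alpha_j(0)=0$. ∎

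**Proof of Theorem 6.1.** *(b) implies (a).* Let $\Omega=(0,1)^m$, and let $\Lambda:\Omega\to\mathbb R^m$ apply the Gaussian quantile function to each coordinate. It pushes Lebesgue measure to $\gamma$. Put
$$\Gamma_t=X_t\circ\Lambda,\qquad G_t(y)=D\Gamma_t(y)^{-1}\,F_t(\Lambda(y))\,D\Lambda(y).$$
By (b), each $G(y)$ is admissible, and so it is realizable by Lemma S2.3. Take $\Psi$ from Lemma S2.2 and set
$$\widetilde X_t=\Gamma_t\circ\Psi_t\circ\Lambda^{-1}.$$
Each $\Psi_t$ is a diffeomorphism of $\Omega$, and $\Psi_\tau$ preserves volume. So $\widetilde X$ is a flow or chain that generates the same law as $X$. By (R2),
$$\mathbb E\,d(D\widetilde X(Z),F(Z))=\int_\Omega d\big(D(\Gamma\circ\Psi),(D\Gamma)G\big)\,dy\le\varepsilon .$$
The uniform bounds are those of Lemma S2.2.

*(a) implies (b).* Take approximations $X^j$ with $\varepsilon_j\to0$. By (R3), after passing to a subsequence, $DX^j_t(z)\to F_t(z)$ for almost every $z$ and every $t$. For a closed ball $B$, Fatou's lemma and uniform convergence give
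$$\int_B\det F_t\le\liminf_j|X^j_t(B)|\le|X_t(B)|=\int_B\det DX_t .$$
Hence $\det F_t\le\det DX_t$. Equality at $t=\tau$ follows by passing to the limit in (3.1).

For chains, $DX^j_\ell$ is a product of $\ell$ rates, each of which converges in $L^q_{\rm loc}$. If $\ell\le q$, Hölder's inequality gives $DX_\ell^j\to F_\ell$ in $L^1_{\rm loc}$. The distributional limit is $DX_\ell$, so $F_\ell=DX_\ell$. ∎

## S3. Proofs for Sections 4 and 5

Write $T_{\mu,t}=(1-t)\,\mathrm{id}+tT_\mu$. For $t<1$ this map is strongly monotone, so $(T_{\mu,t})$ is a flow. Concavity of $\log\det$ on positive definite matrices gives
$$\det DT_{\mu,t}\ge(\det DT_\mu)^t.\tag{S4}$$

**Lemma S3.1.** *Let $\Theta:\mathbb R\to[0,\infty)$ be convex, with $\mathbb E\,\Theta(\frac1m\log\det DT_\mu(Z))<\infty$. For every $\varepsilon>0$ there is a flow $X$ generating $\mu$ such that $\lambda=(\det DX_1)^{1/m}$ satisfies*
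$$\mathbb E\,\Theta(\log\lambda(Z))\le\int_0^1\Theta(s_\mu)\,du+\varepsilon,\qquad\det DX_t\ge\lambda^{mt}\quad\text{for all }t .$$

*Proof.* On $\Omega=(0,1)^m$, put
$$f_0=-\tfrac1m\log p\circ\Lambda,\qquad f_1=-\tfrac1m\log\rho\circ T_\mu\circ\Lambda .$$
By hypothesis and (3.1), $\Theta(f_1-f_0)$ is integrable.

Let $Q_j=[1/j,1-1/j]^m$. Let $\pi_j$ couple Lebesgue measure on $Q_j$ with itself in such a way that $f_0(y)$ and $f_1(y')$ are coupled monotonically. For $R>0$, the function $(\Theta-R)_+$ is convex. Comparing $\pi_j$ with the diagonal coupling gives
$$\int(\Theta-R)_+\big(f_1(y')-f_0(y)\big)\,d\pi_j\le\int_\Omega(\Theta-R)_+(f_1-f_0)\,dy .$$
The right side does not depend on $j$ and tends to zero as $R\to\infty$.

The quantile functions of $f_0$ and $f_1$ on $Q_j$ converge almost everywhere to $h_\gamma/m$ and $h_\mu/m$. So the $\pi_j$-integral of $\min(\Theta,R)$ converges to $\int_0^1\min(\Theta(s_\mu),R)\,du$. Therefore, for large $j$,
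$$\int\Theta\big(f_1(y')-f_0(y)\big)\,d\pi_j+\int_{\Omega\setminus Q_j}\Theta(f_1-f_0)\,dy<\int_0^1\Theta(s_\mu)\,du+\varepsilon .$$
The first integrand is continuous on $Q_j\times Q_j$. By Lemma S1.1, the inequality remains true with $\pi_j$ replaced by $(\mathrm{id},V_1)_\#\mathrm{Leb}_{Q_j}$, for a volume-preserving flow $V$ supported in $Q_j$.

The flow $\bar V_t=\Lambda\circ V_t\circ\Lambda^{-1}$ preserves $\gamma$ and is compactly supported. Set
$$X_t=e^{At(1-t)}\;T_{\mu,t}\circ\bar V_t .$$
This flow generates $\mu$. By (3.1), $\log\lambda(\Lambda(y))=f_1(V_1(y))-f_0(y)$, which proves the first assertion.

The smooth function $\log\det D(T_{\mu,t}\circ\bar V_t)-mt\log\lambda$ vanishes at $t=0$ and $t=1$. By (S4), it is nonnegative for $z$ outside a compact set. It is therefore at least $-mA\,t(1-t)$ when $A$ is large. This proves the second assertion. ∎

**Proof of Theorem 4.1.** For any flow generating $\mu$, Liouville's formula and (3.1) give
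$$\log\frac{p(Z)}{\rho(X_1(Z))}=\int_0^1\operatorname{tr}Dv_t(X_t(Z))\,dt.\tag{S5}$$
We have $|\operatorname{tr}M|\le m\|M\|$ and $|\operatorname{tr}M|\le\sqrt m\,\|M\|_F$. The lower bounds follow from Jensen's inequality and (3.2).

For the upper bounds, assume $s_\mu\in L^q$. Since $\sigma_\gamma$ has all moments, $\sigma_\mu$ has a finite $q$th moment. Hence $\log\det DT_\mu\in L^q(\gamma)$. Take $X$ and $\lambda$ from Lemma S3.1 with $\Theta=|\cdot|^q$. The field $F_t=\lambda^tI$ satisfies condition (b) of Theorem 6.1, and its rate is $(\log\lambda)I$.

So there are flows generating $\mu$ whose vector-field Jacobians along trajectories converge to $(\log\lambda(Z))I$ in $L^q(\gamma\otimes dt)$. Their costs converge to $\|\log\lambda\|_{L^q(\gamma)}$ for the operator norm, and to $\sqrt m$ times this for the Frobenius norm. Let $\varepsilon\to0$ in Lemma S3.1. ∎

**Proof of Proposition 4.4.** Nonincreasing rearrangement preserves the information spectrum and does not increase $L^1$ distances. Together with Theorem 4.1, this gives the inequality "$\ge$".

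For the converse, Ryff's theorem [19, Chapter 2, Section 7] gives a measure-preserving map $\psi:\mathbb R^m\to(0,\infty)$ with $\rho=\rho^*\circ\psi$ almost everywhere. Let $f$ satisfy $\|f-\rho^*\|_1<2\varepsilon$ and $W_q(\sigma_\gamma,\sigma_f)<\infty$. Then $g=f\circ\psi$ has spectrum $\sigma_f$, and $\|g-\rho\|_1<2\varepsilon$.

By Theorem 4.1, it remains to approximate $g$ in $L^1$ by regular densities $g_j$ whose spectra converge in $W_q$. The latter means that
$$\int g_j\,\phi(-\log g_j)\to\int g\,\phi(-\log g)$$
for every continuous $\phi$ with $|\phi(u)|\le C(1+|u|^q)$.

Restricting $g$ to $\{|x|\le j,\ g\le j\}$ and renormalizing has this property, by dominated convergence. So we may assume that $g$ is bounded and compactly supported. Now take $(1-\eta)\,g*\varphi_\eta+\eta p$, where $\varphi_\eta$ is a compactly supported mollifier. On a fixed large ball the integrals converge by bounded convergence. Outside that ball they are $O(\eta|\log\eta|^q)$. ∎

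**Proof of Theorem 5.1.** For every chain, Hölder's inequality gives
$$\prod_{\ell=1}^L\big(\mathbb E\|DT_\ell(X_{\ell-1}(Z))\|^q\big)^{1/q}\ge\big(\mathbb E\|DX_L(Z)\|^{q/L}\big)^{L/q}.\tag{S6}$$
Part (ii) follows from (S6) and (5.1).

For (i), first let $L\le q$. We have $\mathcal B_{q,L}(\gamma)\le1$. For $S=\operatorname{diag}(a,1/a,1,\dots,1)$, apply (ii) with $A=\{x_1\le0\}$, $\Delta=a$ and $\delta=1$. This gives $\mathcal B_{q,L}(S_\#\gamma)\ge ca$, so invariance fails.

Now let $L>q$, and let $X$ generate $\mu$. Replace $X_L$ by $S\circ X_L$ to obtain a chain $X'$ generating $S_\#\mu$. The field $F=DX$ satisfies condition (b) of Theorem 6.1 for $X'$. So $S_\#\mu$ is generated by chains whose layer Jacobians approach those of $X$ in $L^q$. Hence $\mathcal B_{q,L}(S_\#\mu)\le\mathcal B_{q,L}(\mu)$. The same argument with $S^{-1}$ gives equality.

For (iii), the lower bound follows from (S6), the inequality $\|DX_L\|\ge(\det DX_L)^{1/m}$, (3.1) and (3.2).

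For the upper bound, take $X$ and $\lambda$ from Lemma S3.1 with $\Theta(u)=e^{ru}$. Put $k=\lfloor q\rfloor$ and $t_\ell=(\ell-k)_+/(L-k)$. The chain $(X_{t_\ell})_\ell$ and the field $F_\ell=\lambda^{t_\ell}I$ satisfy condition (b) of Theorem 6.1. The first $k$ rates of $F$ equal $I$, and the others equal $\lambda^{1/(L-k)}I$. Therefore
$$\mathcal B_{q,L}(\mu)\le\big(\mathbb E\lambda^{q/(L-k)}\big)^{(L-k)/q}=(\mathbb E\lambda^r)^{1/r}\le\big(M_r(\mu)^r+\varepsilon\big)^{1/r}.$$

Finally, suppose $\mu$ has finite second moments. The arithmetic–geometric mean inequality and Gaussian integration by parts, applied with a cutoff, give
$$m\,\mathbb E(\det DT_\mu)^{1/m}\le\mathbb E\operatorname{tr}DT_\mu=\mathbb E\langle Z,T_\mu(Z)\rangle<\infty .$$
This proves the last assertion. ∎

**Proof of Corollary 5.2.** For $q<1$ and $L=1$, both exponents in Theorem 5.1(iii) equal $q$. As $L\to\infty$, both exponents tend to zero. Since $M_1(\mu)<\infty$, we have, as $r\to0$,
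$$M_r(\mu)\to\exp\int_0^1s_\mu\,du=e^{(H(\mu)-H(\gamma))/m},$$
with the convention $e^{-\infty}=0$. Now use $H(\gamma)=\frac m2\log(2\pi e)$. ∎

**Calculations for the examples.** In Example 4.2, write $Y=c_J+Z$, where $J$ is independent of $Z$ and $\mathbb P(J=j)=\pi_j$. Since $\rho(Y)\ge\pi_Jp(Z)$,
$$\log\frac{p(Z)}{\rho(Y)}\le\log\frac1{\pi_J}.$$
Let $u_j$ be a unit vector in the direction of $c_j-c_J$, chosen arbitrarily if $c_j=c_J$. Then
$$\log\frac{\rho(Y)}{p(Z)}\le\max_j\Big(\langle Z,c_j-c_J\rangle-\tfrac12|c_j-c_J|^2\Big)\le\tfrac12\max_j\langle Z,u_j\rangle_+^2 .$$
By a union bound, each of the two right sides exceeds $\log K+t$ with probability at most $e^{-t}$. So $|\log(p(Z)/\rho(Y))|$ is stochastically dominated by $\log 2K$ plus a standard exponential variable. Its $L^q$ norm is at most $\log2K+q$.

In Example 4.3, $-\frac1m\log\rho(Y)$ and $-\frac1m\log p(Z)$ are averages of independent, identically distributed variables with all moments. The law of large numbers in $L^q$ gives the limit.

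In Example 5.3, apply Theorem 5.1(ii) twice. For $L=1$, take $A=\{x_1\le-1\}$, $\Delta=2$ and $\delta=e^{-(D-2)^2/8}$. For $L=2$, take $A=\{x_1\le-D/2\}$ and $\Delta=D$. In both cases $w=1/4$ is allowed.

For $L\ge3$, note that the Brenier map acts only on the first coordinate, where it is the monotone map. Its derivative is continuous and is at most $2$ outside a bounded interval [1, proof of Proposition 7.3]. So Theorem 5.1(iii) applies. The coupling $Y=\pm\frac D2e_1+Z$ has $p(Z)/\rho(Y)\le2$, and (3.2) gives $M_r(\mu_D)\le2^{1/m}$.

## S4. Proof for Section 7

**Proof of Corollary 7.1.** (i) One inequality follows from $\|M\|_F^2\ge(\operatorname{tr}M)^2/m$. For the other, let $X$ generate $\mu$. Apply Theorem 6.1 with $q=2$ and $F_t=(\det DX_t)^{1/m}I$, whose rate is $\frac1m(\operatorname{div}v_t)(X_t)\,I$. The velocities along trajectories converge uniformly, so the kinetic energies converge as well.

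(ii) By (S5) and Jensen's inequality, the cost of a flow with $Y=X_1(Z)$ is at least
$$\mathbb E|Y-Z|^2+\frac\beta m\,\mathbb E\log^2\frac{p(Z)}{\rho(Y)}.\tag{S7}$$
Minimizing the two terms separately gives the lower bound.

For the upper bound, apply Theorem 6.1 to the flow $T_{\mu,t}$, whose kinetic energy is $W_2^2(\gamma,\mu)$, with $F_t=(\det DT_\mu)^{t/m}I$. Condition (b) is (S4).

If $\mu$ is Gaussian or $\rho$ is radially nonincreasing, then $-\log p(Z)$ and $-\log\rho(T_\mu(Z))$ are both nondecreasing functions of $|Z|$. They are thus coupled monotonically, and the two bounds agree.

Finally, let $\pi_\beta$ be the law of $(Z,Y)$ for a flow whose cost is within $\beta^2$ of $\mathcal F_\beta(\mu)$. By the upper bound and (S7), its quadratic cost is $W_2^2(\gamma,\mu)+O(\beta)$. The optimal coupling is unique, so $\pi_\beta$ converges weakly to the Brenier coupling as $\beta\to0$. The second integrand in (S7) is continuous and nonnegative. Hence
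$$\liminf_{\beta\to0}\frac{\mathcal F_\beta(\mu)-W_2^2(\gamma,\mu)}\beta\ge\frac1m\,\mathbb E\log^2\det DT_\mu(Z),$$
which matches the upper bound. ∎
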